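\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,mathrsfs,bm}

\newcommand{\scrE}{\mathscr{E}}
\newcommand{\scrF}{\mathscr{F}}
\newcommand{\bfG}{\mathbf{G}}
\newcommand{\supp}{\operatorname{supp}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of the BEC Stability Condition for Multi-Edge Type D-GLDPC Codes With Local Minimum Distance at Least Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the stability condition of Paolini, Flanagan, Chiani and Fossorier for multi-edge type (MET) doubly-generalized low-density parity-check (D-GLDPC) ensembles over the binary erasure channel. When all component codes have minimum distance at least $2$ and no idle bits, the erasure-free state is locally exponentially stable if and only if a matrix counting weight-$2$ local codewords has spectral radius less than $1$. The matrix is obtained by letting only one incoming message of a node be erased, with no use of information functions. The proof covers any number of edge types and also allows punctured bits.
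\end{abstract}

\section{Introduction}
Multi-edge type (MET) low-density parity-check (LDPC) ensembles \cite{met} divide the edges of the Tanner graph into classes, each with its own interleaver. Over the binary erasure channel (BEC), belief-propagation (BP) decoding is then described by one erasure probability per class, and stability depends on the spectral radius of a nonnegative matrix \cite{met}, \cite[Ch.~7]{mct}. For protograph LDPC codes, this matrix was related to the cycles of the degree-$2$ subgraph in \cite{pts}.

In doubly-generalized LDPC (D-GLDPC) codes \cite{wang}, which build on Tanner's construction \cite{tanner}, any linear block code may serve as a variable node (VN) or a check node (CN). Their stability bound for one edge type was found in \cite{single}. The derivation starts from the expression of extrinsic information transfer (EXIT) functions through information functions \cite{akt}, which are sums of ranks of submatrices of a generator matrix. This expression was extended to several edge types in \cite{multi}.

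On this basis, Paolini, Flanagan, Chiani and Fossorier \cite[Theorem~3.1]{pfcf} obtained the spectral radius condition $\sigma(\bm P(\epsilon)\bm C)<1$ for unpunctured MET D-GLDPC ensembles with local minimum distances at least $2$. Their argument, the only one we know of in this generality, is sketched for two edge types. It differentiates the information-function expression, and turns the diagonal and off-diagonal derivatives separately into sums of rank deficiencies. To evaluate these sums it refers to \cite{single}, where the rank-deficient submatrices are enumerated and a binomial sum is collapsed (Theorems~1--3 of the arXiv version).

In this paper, all of these steps are replaced by the single identity \eqref{eq:axis}. We give each \emph{socket} of a node its own erasure probability. A partial derivative at the origin is computed along a coordinate axis, and along an axis only one incoming message can be erased. At most one local codeword can then obstruct decoding, so the failure probability is a monomial or zero. Summing these monomials gives $\bm P(\epsilon)$ and $\bm C$. We keep the assumptions of \cite{pfcf} on the component codes (minimum distance at least $2$, no idle bits), but puncturing need not be excluded.

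In \cite{pfcf}, local stability is identified both with the eigenvalue test on the Jacobian and with local attraction. We define it as exponential stability, for which that test is exact. We also prove the condition for local attraction whenever $\sigma(\bm P(\epsilon)\bm C)\neq1$. This exception is necessary, by Example~\ref{ex:attract}.

The ingredients are known. The description of undecodable bits by covered codewords (Lemma~\ref{lem:cover}) is standard; see \cite[Sec.~II]{kp}, and \cite{single} for a rank version. So is the link between minimum-weight codewords and the lowest-order term of an EXIT function \cite[Ch.~3]{mct}. Bitwise erasure probabilities are used in \cite{mmu,kp}, and \eqref{eq:axis} may be viewed as a boundary case of the Margulis--Russo type formula in \cite[Prop.~3]{kp}. Socketwise erasure functions appear in the analysis of protograph D-GLDPC codes in \cite{pt}. Treating a CN as a fully punctured VN is taken from \cite{pfcf}, and our last two steps are standard comparison arguments for monotone maps. The contribution here is to combine these ideas into a direct proof.

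\section{Preliminary Definitions}
\subsection{D-GLDPC Codes}
Every node of the Tanner graph carries a binary linear \emph{local code} and has one \emph{socket} per local code bit. The edges match VN sockets with CN sockets. A VN also carries a fixed generator matrix, and its information bits are bits of the overall code. A choice of these bits is a codeword when, after encoding at the VNs, every CN sees a word of its local code.

\subsection{MET Ensembles}\label{sec:ens}
Our notation follows \cite{pfcf}. The edge types form the set $\scrE=\{1,\dots,n_e\}$, and the VN and CN types form finite sets $\scrF_V$ and $\scrF_C$. A VN type $\gamma$ specifies:
\begin{itemize}
\item a $k_\gamma\times q_\gamma$ generator matrix $\bfG_\gamma$ of rank $k_\gamma$;
\item which of the $k_\gamma$ information bits are punctured;
\item an edge type $d_{\gamma,i}\in\scrE$ for each socket $i$.
\end{itemize}
A CN type $\delta$ specifies a local code of length $s_\delta$ and an edge type $d_{\delta,i}$ for each socket $i$. These nodes have $q_{\gamma,l}$ and $s_{\delta,l}$ sockets of type $l$, respectively. Among the type-$l$ edges, a fraction $\lambda_{\gamma,l}$ meets VNs of type $\gamma$ and a fraction $\rho_{\delta,l}$ meets CNs of type $\delta$. Terms with $q_{\gamma,l}=0$ or $s_{\delta,l}=0$ are omitted from all sums.

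Throughout, each local code has minimum distance at least $2$ and no idle (identically zero) bit, and the BEC erasure probability is $\epsilon\in(0,1)$.

\subsection{Further Definitions}
An ordered pair $(i,j)$ of distinct sockets of a node is a \emph{weight-$2$ pair} if $\{i,j\}$ is the support of a local codeword. At a VN, this codeword has a unique information word $\bm w_{ij}$. Let $u_{ij}$ be the number of unpunctured positions in the support of $\bm w_{ij}$.

Let $\xi_2^{(\delta)}(l,m)$ count the weight-$2$ pairs of a type-$\delta$ CN with $i$ of type $l$ and $j$ of type $m$. Let $\chi_{2,u}^{(\gamma)}(l,m)$ count the pairs of this kind at a type-$\gamma$ VN that have $u_{ij}=u$. The nonnegative $n_e\times n_e$ matrices $\bm C$ and $\bm P(\epsilon)$ have entries
\begin{align}
C^{l,m}&:=\sum_{\delta\in\scrF_C}\frac{\rho_{\delta,l}}{s_{\delta,l}}\,\xi_2^{(\delta)}(l,m),\label{eq:C}\\
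P^{l,m}(\epsilon)&:=\sum_{\gamma\in\scrF_V}\frac{\lambda_{\gamma,l}}{q_{\gamma,l}}\sum_{u=0}^{k_\gamma}\chi_{2,u}^{(\gamma)}(l,m)\,\epsilon^u.\label{eq:P}
\end{align}
Only codes of minimum distance $2$ contribute. Without puncturing, $u_{ij}\ge1$ is the weight of $\bm w_{ij}$, and these are the matrices of \cite{pfcf}.

We write $\bm 0$ and $\bm 1$ for the all-zero and all-one vectors, $\|\cdot\|$ for the maximum norm, and $\sigma(\cdot)$ for the spectral radius. Inequalities between vectors or matrices hold entrywise.

\subsection{Local Erasure Decoding}
We recall the model that defines EXIT functions over the BEC \cite{akt}. A VN with generator matrix $\bfG$ encodes a uniformly random information word. Its unpunctured information bits are erased with probability $\epsilon$, and its punctured ones always. The code bit arriving at socket $j$ is erased with probability $p_j$. All erasures are independent. The message leaving socket $i$ is computed from all observations except the one at socket $i$. A CN is the special case in which $\bfG$ is any generator matrix of its code and all information bits are punctured.

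Fix $i$. Let $S$ be the set of erased sockets other than $i$, and $T$ the set of erased information positions.

\begin{lemma}\label{lem:cover}
If some binary word $\bm w$ satisfies
\begin{equation}\label{eq:cover}
\supp(\bm w)\subseteq T,\qquad i\in\supp(\bm w\bfG)\subseteq S\cup\{i\},
\end{equation}
then code bit $i$ is uniform given these observations. Otherwise they determine it.
\end{lemma}
\begin{IEEEproof}
Given the observations, the information word is uniform on a coset of the subspace $W$ of words with $\supp(\bm w)\subseteq T$ and $\supp(\bm w\bfG)\subseteq S\cup\{i\}$. The linear form $\bm w\mapsto(\bm w\bfG)_i$ is constant on this coset if it vanishes on $W$, and balanced on it otherwise.
\end{IEEEproof}

Let $h_i(\bm p)$ be the probability that \eqref{eq:cover} has a solution. Since bit $i$ is not idle, the extrinsic information at socket $i$ is $1-h_i(\bm p)$.

\section{EXIT Analysis and BP Decoder Stability}
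EXIT analysis follows the vector $\bm I_{EV}$ of average extrinsic information sent by the VNs on each edge type. We use the erasure probabilities $\bm x=\bm 1-\bm I_{EV}$ instead. Averaging over the sockets of type $l$ gives the VN and CN updates
\begin{align}
\Phi_l(\bm y)&=\sum_{\gamma}\frac{\lambda_{\gamma,l}}{q_{\gamma,l}}\sum_{i:\,d_{\gamma,i}=l}h_i^{(\gamma)}\big((y_{d_{\gamma,j}})_j\big),\label{eq:Phi}\\
\Psi_l(\bm x)&=\sum_{\delta}\frac{\rho_{\delta,l}}{s_{\delta,l}}\sum_{i:\,d_{\delta,i}=l}h_i^{(\delta)}\big((x_{d_{\delta,j}})_j\big).\label{eq:Psi}
\end{align}
Both map $[0,1]^{n_e}$ into itself. The EXIT recursion is
\begin{equation}\label{eq:rec}
\bm x^{\ell+1}=F(\bm x^{\ell}),\qquad F:=\Phi\circ\Psi,
\end{equation}
and the BP decoder follows the orbit with $\bm x^0=\Phi(\bm 1)$.

\begin{remark}
The formulas in \cite[(8)--(11)]{pfcf} are \eqref{eq:Phi} and \eqref{eq:Psi} with the terms grouped. The proof does not use this, but it is quickly checked. Let $R(S,T)$ be the rank of $[\bfG\,|\,\mathbf I]$ after deleting the columns $S$ of $\bfG$ and $T$ of $\mathbf I$. Then $R(S,T)-R(S\cup\{i\},T)$ is $1$ if bit $i$ is undetermined, and $0$ otherwise. Sum over all $(i,S,T)$ in which $i\notin S$ has type $e$, $S$ has $t_l$ sockets of each type $l$, and $T$ has $z$ unpunctured positions. Each term $R(S,T)$ occurs $q_{\gamma,e}-t_e$ times, and each subtracted term occurs $t_e+1$ times. The sum is thus the coefficient in \cite[(9)]{pfcf}, which \cite[(8)]{pfcf} multiplies by the common probability of these patterns. The same holds for CNs.
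\end{remark}

\begin{lemma}\label{lem:fixed}
The maps $h_i$, $\Phi$, $\Psi$ and $F$ are polynomial, nondecreasing, and zero at the origin. In particular, $\bm x=\bm 0$, that is $\bm I_{EV}=\bm 1$, is a fixed point.
\end{lemma}
\begin{IEEEproof}
It is enough to consider $h_i$. It is a finite sum of probabilities of patterns $(S,T)$, hence a polynomial. It is nondecreasing because enlarging $S$ preserves \eqref{eq:cover}. If $S=\emptyset$, then \eqref{eq:cover} requires a codeword of weight $1$, so $h_i(\bm 0)=0$.
\end{IEEEproof}

The fixed point is a \emph{local attractor} if all orbits that start close enough to it converge to it. It is \emph{locally (exponentially) stable} if there are $\eta,K>0$ and $r\in(0,1)$ such that
\begin{equation}\label{eq:stab}
\|\bm x^0\|\le\eta\ \Longrightarrow\ \|\bm x^\ell\|\le Kr^\ell\|\bm x^0\|\ \text{ for all }\ell\ge0.
\end{equation}

\begin{theorem}\label{thm:main}
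Take a MET D-GLDPC ensemble, punctured or not, whose local codes have minimum distance at least $2$ and no idle bits, and let $\epsilon\in(0,1)$. The Jacobian of the EXIT recursion at $\bm I_{EV}=\bm 1$ is $\bm P(\epsilon)\bm C$. This fixed point is locally exponentially stable if and only if
\begin{equation}\label{eq:cond}
\sigma\big(\bm P(\epsilon)\,\bm C\big)<1.
\end{equation}
If $\sigma(\bm P(\epsilon)\bm C)>1$, it is not a local attractor, and the orbit of the BP decoder does not converge to it.
\end{theorem}

The proof is in Section~\ref{sec:proof}. Under the hypotheses of \cite{pfcf}, stability and attraction can differ for only one channel parameter.

\begin{corollary}
If in addition no bit is punctured, then $\sigma(\bm P(\epsilon)\bm C)=1$ for at most one $\epsilon\in(0,1)$. For every other $\epsilon$, the fixed point is a local attractor if and only if \eqref{eq:cond} holds.
\end{corollary}
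\begin{IEEEproof}
Now \eqref{eq:P} has no constant term, so $\bm P(\theta\epsilon)\le\theta\bm P(\epsilon)$ for $0<\theta<1$. The spectral radius of a nonnegative matrix is nondecreasing in its entries \cite[Sec.~8.1]{hj}. Hence $\sigma(\bm P(\epsilon)\bm C)=1$ forces $\sigma(\bm P(\theta\epsilon)\bm C)\le\theta<1$, which proves the first claim. The second follows from Theorem~\ref{thm:main}.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
\emph{The Jacobian.} Fix distinct sockets $i,j$ of a node. Let $\bm p=p\,\bm e_j$, where $\bm e_j$ is the $j$-th unit vector, so that $S\subseteq\{j\}$. There is no codeword of weight $1$, so in \eqref{eq:cover} the support of $\bm w\bfG$ must be $\{i,j\}$. Thus $(i,j)$ must be a weight-$2$ pair and $\bm w=\bm w_{ij}$. This word solves \eqref{eq:cover} exactly when socket $j$ and the $u_{ij}$ unpunctured positions in $\supp(\bm w_{ij})$ are all erased. Therefore
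\begin{equation}\label{eq:axis}
h_i(p\,\bm e_j)=
\begin{cases}
p\,\epsilon^{u_{ij}}&\text{if $(i,j)$ is a weight-$2$ pair,}\\
0&\text{otherwise.}
\end{cases}
\end{equation}
The polynomial $h_i$ does not involve $p_i$, so \eqref{eq:axis} gives all of its linear terms:
\[
h_i(\bm p)=\sum_{j:\ (i,j)\text{ weight-2 pair}}\epsilon^{u_{ij}}\,p_j+O(\|\bm p\|^2).
\]
Insert this in \eqref{eq:Phi}. Each weight-$2$ pair with socket types $(l,m)$ adds $(\lambda_{\gamma,l}/q_{\gamma,l})\,\epsilon^{u_{ij}}$ to the coefficient of $y_m$ in $\Phi_l$. By \eqref{eq:P}, this coefficient is $P^{l,m}(\epsilon)$. At a CN every $u_{ij}$ is $0$, so by \eqref{eq:C} the coefficient of $x_m$ in $\Psi_l$ is $C^{l,m}$. Composing the two maps,
\begin{equation}\label{eq:lin}
F(\bm x)=\bm A\bm x+O(\|\bm x\|^2),\qquad \bm A:=\bm P(\epsilon)\,\bm C.
\end{equation}
The substitution $\bm I_{EV}=\bm 1-\bm x$ leaves the Jacobian $\bm A$ unchanged.

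The argument of \cite{pfcf} ends at this point, by appeal to the eigenvalue test. For completeness we prove the test as well. Write $\sigma=\sigma(\bm A)$.

\medskip
\emph{The case $\sigma<1$.} The series $\bm z=\sum_{n\ge0}\bm A^n\bm 1$ converges, with $\bm z\ge\bm 1$ and $\bm A\bm z=\bm z-\bm 1$. Put $r=1-1/(2\|\bm z\|)$. By \eqref{eq:lin}, for all small enough $t\ge0$,
\[
F(t\bm z)\le t\big(\bm z-\tfrac12\bm 1\big)\le r\,t\bm z.
\]
If $t=\|\bm x^0\|$ is this small, then $\bm x^0\le t\bm z$, and monotonicity gives $\bm x^\ell\le r^\ell t\bm z$ by induction. This is \eqref{eq:stab} with $K=\|\bm z\|$.

\medskip
\emph{The case $\sigma\ge1$.} Every nonnegative square matrix has a nonnegative eigenvector for its spectral radius (Perron--Frobenius, \cite[Theorem~8.3.1]{hj}). Take $\bm v\ge\bm 0$ with $\|\bm v\|=1$ and $\bm A\bm v=\sigma\bm v$, and fix $\alpha\in(0,1]$ with $\alpha<\sigma$. For all small enough $t>0$,
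\[
F(t\bm v)\ge\alpha\,t\bm v.
\]
This follows from \eqref{eq:lin} in the coordinates with $v_l>0$, and from $F\ge\bm 0$ in the others. For such $t$, monotonicity and induction give
\begin{equation}\label{eq:low}
\bm x^0\ge t\bm v\ \Longrightarrow\ \bm x^\ell\ge\alpha^\ell t\bm v\ \text{ for all }\ell\ge0.
\end{equation}
If \eqref{eq:stab} held, we could take $\alpha\in(r,1)$ and $\bm x^0=t\bm v$ with $t$ small. Then $\alpha^\ell\le Kr^\ell$ for all $\ell$, which is impossible.

If $\sigma>1$, take $\alpha=1$. By \eqref{eq:low}, the orbit from $t\bm v$ stays above $t\bm v$ for arbitrarily small $t$, so the fixed point is not a local attractor. The orbit of the decoder also stays above $t\bm v$, since $\Phi(\bm 1)\ge\Phi(\Psi(t\bm v))\ge t\bm v$. \hfill$\square$

\section{Examples}
The following two unpunctured ensembles show that the spectral radius does not decide local attraction when it equals $1$.

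\begin{example}\label{ex:attract}
We specialize \cite[Example~5.1]{pfcf}. There are two edge types, and each VN is a length-$2$ repetition code with one socket of each type. For $l=1,2$, the type-$l$ edges meet length-$3$ single parity-check CNs whose sockets all have type $l$. Then
\[
F(\bm x)=\epsilon\begin{bmatrix}2x_2-x_2^2\\2x_1-x_1^2\end{bmatrix},\qquad
\bm P(\epsilon)\bm C=\begin{bmatrix}0&2\epsilon\\2\epsilon&0\end{bmatrix}.
\]
At $\epsilon=1/2$ the spectral radius is $1$, and $\|F(\bm x)\|=\|\bm x\|-\|\bm x\|^2/2$. Every orbit therefore tends to $\bm 0$. The fixed point is an attractor although \eqref{eq:cond} fails.
\end{example}

\begin{example}
Take one edge type and length-$4$ single parity-check CNs. Let half of the edges meet length-$2$ repetition VNs, and the other half length-$3$ repetition VNs. Then $\Phi(y)=\epsilon(y+y^2)/2$, $\Psi(x)=1-(1-x)^3$, and the spectral radius is $3\epsilon/2$. At $\epsilon=2/3$ it equals $1$, and $F(x)=x+2x^2+O(x^3)$. Thus $F(x)>x$ for small $x>0$. By monotonicity the orbit from such a point is nondecreasing, so the fixed point is not a local attractor.
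\end{example}

\section{Conclusion}
The condition for local exponential stability of MET D-GLDPC ensembles over the BEC has been derived from the response of a node to one erased incoming message. The derivation assumes local minimum distances at least $2$ and no idle bits. It is the same for VNs and CNs, for diagonal and off-diagonal entries, and for any number of edge types. It also explains the factor $\epsilon^u$ in $\bm P(\epsilon)$: this is the probability that the channel erases all $u$ transmitted bits that distinguish a given weight-$2$ local codeword from zero.

\end{document}
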